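# Winning with Probability under Every Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game under delayed control, the controller learns the moves of the environment only after a fixed delay. Fränzle, Kröger, Winter, and Zimmermann determined when she wins surely under every delay, and showed that randomization gives rise to every rational winning probability. We study the question that joins these two topics: is the value of a given game at least $\theta$ under every delay? For safety, reachability, and Büchi conditions, we determine the rational thresholds for which this question is decidable.

For $\theta=1$, the problem is ExpTime-complete for reachability and Büchi games, even with stochastic transitions, and an exponential delay is decisive. Here, the controller remembers her own random choices and may use a different strategy for each error bound. For every rational $0<\theta<1$, the problem is undecidable, already for deterministic safety games. In fact, for any fixed $0<\varepsilon<1/2$, games with value at least $1-\varepsilon$ under every delay cannot be told apart from games with value at most $\varepsilon$ under all large delays. No computable delay is decisive, even approximately.

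## 1. Introduction

A reactive controller that is connected to its plant by a network acts on outdated information. Its designer often does not know how outdated, and therefore wants a guarantee that holds whatever the delay turns out to be. If the controller or the plant uses randomness, such a guarantee is a bound on the probability of failure. We ask which of these bounds can be checked by an algorithm.

### 1.1. Decisive Delays

Chen et al. [CFLMZ21] introduced safety games under delayed control. They conjectured that some exponential delay is *decisive*: a controller that can win under this delay can win under all delays. Fränzle, Kröger, Winter, and Zimmermann [FKWZ25] proved the conjecture by a reduction to delay games [HKT12, KZ16]. They also settled the complexity of winning under every delay for safety, reachability, parity, and LTL conditions.

These results concern sure winning. The second half of [FKWZ25] shows that the reduction fails for randomized strategies, and that every rational number in $[0,1]$ occurs as a winning probability. It provides neither an algorithm nor a decisive delay for winning with probability.

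### 1.2. Randomization and Incomplete Information

Games with an information lag go back to Scarf and Shapley [SS57]. Shmaya [Shm11] proved that they have a value for Borel conditions, and Berwanger and van den Bogaard [BB15] studied equilibria under delayed signals.

Algorithmically, the two extremes are well understood. With the least positive delay one obtains concurrent games, where having value one is decidable [dAH00, dAHK07]. If the controller never observes anything, then having value one is undecidable for reachability [GO10] and the value cannot be approximated [CL89, MHC03], even without an adversary. Decidable subclasses of such games impose structural conditions [KG16, CLSZ26]. Almost sure and positive winning in games with one partially informed player are treated in [CD14].

None of these results answers our question. The algorithms do not cover infinitely many delays at once. The undecidability proofs keep a state hidden for an unbounded time, whereas a delayed controller eventually sees everything. They also concern a blind player who wants to reach a target, not one who wants to stay safe.

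### 1.3. On Strategies

There are two natural kinds of randomized strategies. In the standard one, the controller remembers the outcomes of her own random choices, including actions that have not yet taken effect. In [FKWZ25], she draws an initial block of actions jointly, and each later action depends on the delayed history alone. We call the latter strategies *restricted*. Our algorithm is for standard strategies. Our undecidability result holds for both kinds.

### 1.4. Our Contributions

The *threshold problem* for $\theta$ asks whether a given game has value at least $\theta$ under every delay. Table 1 summarizes our results.

| winning condition | complexity, $\theta=1$ | decisive delay, $\theta=1$ | rational $0<\theta<1$ |
|---|---|---|---|
| safety (deterministic) | PSpace-complete* | exponential* | undecidable |
| reachability | ExpTime-complete | at most exponential | undecidable |
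| Büchi | ExpTime-complete | exponential | undecidable |

*Table 1. The threshold problem for standard strategies. Starred entries follow from [FKWZ25] by Remark 2.2. In the last column, no computable delay is decisive.*

For $\theta=1$, the controller may have to take small risks forever, so the problem differs from almost sure winning (Example 2.1). We reduce it to a finite game with complete information that does not mention the delay. In that game, the environment moves sets of tokens that represent the supports of his random choices.

For $0<\theta<1$, we let the environment audit linear inequalities between the probabilities of the controller's future actions. An audit enforces an inequality only up to a constant factor. We nevertheless simulate a probabilistic automaton exactly, by storing its probabilities in exponents and averaging them with the Cauchy–Schwarz inequality. As a corollary, the value of a deterministic safety game for a blind player with arbitrary mixed strategies cannot be approximated.

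We borrow several ideas. Cutting plays into blocks is standard for delay games [HKT12, KZ16]. Sets of tokens appear in subset constructions [Rei84] and in population control [BDGGG19]. Inspecting a position of extremal value is a classical device for stochastic games. Repeating a mostly inconclusive experiment to compare tiny probabilities is due to Freivalds [Fre81] and Condon and Lipton [CL89].

## 2. Preliminaries

### 2.1. Games under Delayed Control

A *game* $\mathcal G=(Q,q_0,A,B,\Delta,T)$ has finite nonempty sets of states $Q$ and of actions $A$ and $B$, an initial state $q_0$, a rational distribution $\Delta(q,a,b)$ on $Q$ for all $q,a,b$, and a set $T\subseteq Q$. We write $n=|Q|$.

In round $t=0,1,\dots$, an action $a_t\in A$ of controller (she) takes effect, environment (he) answers with $b_t\in B$, and $q_{t+1}$ is drawn from $\Delta(q_t,a_t,b_t)$. Controller wins if $T$ is visited infinitely often. This Büchi game is a *reachability game* if $T$ cannot be left, and a *safety game* if $Q\setminus T$ cannot be left.

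A game is *deterministic* if each $\Delta(q,a,b)$ is concentrated on one state. It is then a game in the sense of [FKWZ25], with controller states $Q$ and environment states $Q\times A$. Conditions given by deterministic safety, reachability, or Büchi automata are handled by taking a product.

For $S\subseteq Q$ and $w\in A^*$, let $\mathrm{Post}(S,w)$ be the set of states that can be reached from $S$ with positive probability when controller plays $w$.

### 2.2. Strategies and Values

The *history* at time $t$ is $h_t=q_0a_0b_0q_1\cdots q_t$. A strategy for environment maps $(h_t,a_t)$ to a distribution on $B$. He does not see pending actions.

Fix an even delay $\delta=2k$.

- A *pure* strategy for controller fixes $a_0,\dots,a_k$ in advance and determines $a_t$ from $h_{t-k}$ for $t>k$.
- A *standard* strategy draws $a_t$ from a distribution that depends on $a_0,\dots,a_{t-1}$ and, if $t>k$, on $h_{t-k}$. Such strategies are equivalent to distributions over pure strategies [Kuh53].
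- A *restricted* strategy draws $a_0\cdots a_{k-1}$ jointly, and draws each later $a_t$ from a distribution that depends only on $h_{t-k}$.

The *value* $\mathrm{val}_\delta(\mathcal G)$ is the supremum, over standard strategies, of the winning probability guaranteed against all strategies for environment. We define $\mathrm{val}^-_\delta(\mathcal G)$ in the same way for restricted strategies. Clearly $\mathrm{val}^-_\delta\le\mathrm{val}_\delta$, and $\mathrm{val}_\delta$ is non-increasing in $\delta$.

**Example 2.1.** Consider the hide-or-run game [dAHK07]. In each round, environment waits or throws his only snowball, and in the following round controller hides or runs. She reaches the target by running after he waited or by hiding after he threw. She loses by running after he threw.

If she runs in a round drawn uniformly from $\{1,\dots,N\}$, she loses with probability at most $1/N$. So the value is one under every delay. But under a positive delay, no strategy wins with probability one. If she never runs while he waits, he waits forever. Otherwise, he throws just before the first round in which she runs with positive probability.

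**Remark 2.2.** A deterministic safety game has value one under delay $\delta$ if and only if controller wins it surely under delay $\delta$. Indeed, suppose no pure strategy is surely winning. By König's lemma, there is an $N$ such that every pure strategy admits a play leaving $T$ within $N$ rounds. An environment playing uniformly at random produces this play with probability at least $|B|^{-N}$.

## 3. From Games under Delayed Control to Token Games and Back

For nonempty $S\subseteq Q$, let $\mathcal G(S,k)$ be the game under delay $2k$ in which environment picks the initial state from $S$. The actions $a_0,\dots,a_k$ cannot depend on this choice, while later actions can.

We call $S$ *$k$-bad* if environment has a strategy in $\mathcal G(S,k)$ and a constant $c>0$ such that he wins with probability at least $c$ against every pure strategy. If $S$ is $k$-bad, then every superset of $S$ is $k'$-bad for all $k'\ge k$. If $\{q_0\}$ is $k$-bad, then $\mathrm{val}_{2k}(\mathcal G)<1$.

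Our algorithm maintains a family $\mathcal W$ of nonempty sets of states that are not yet known to be bad. Such a family is *hereditary* if it is closed under taking nonempty subsets.

**Transformation 3.1.** The *token game* from a nonempty set $S$ is a turn-based game without delay or chance. A position is a tuple $(S_q)_{q\in S}$ of nonempty sets of states, marked *clean* or *dirty*. Initially, $S_q=\{q\}$ and the position is clean. One step proceeds as follows.

1. Controller names an action $a$.
2. For each $q\in S$ and $p\in S_q$, environment picks a nonempty set $B_{q,p}\subseteq B$.
3. Each $S_q$ is replaced by the union of the supports of $\Delta(p,a,b)$ over $p\in S_q$ and $b\in B_{q,p}$.
4. If one of the new sets meets $T$, the position becomes dirty and stays so.

Let $\mathcal W$ be hereditary and let $\mathcal X$ be a family of nonempty sets. A position is *exposed* if $\bigcup_q S_q\notin\mathcal W$. It is *settled* if it is clean and every $S_q$ is in $\mathcal X$. Environment *handles $S$ with respect to $\mathcal X$* if he can force an exposed or settled position after at least one step.

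This property is monotone in $\mathcal X$. Hence there is a greatest family $\mathrm{Sp}(\mathcal W)$ whose members are all handled with respect to $\mathrm{Sp}(\mathcal W)$.

There are at most $L=2^{n^2+1}$ positions. So if environment handles $S$, he can do so within $L$ steps.

Intuitively, environment may lead some tokens to $T$, but only if he can also spread the tokens over a set that is already known to be bad. We first show that this makes $S$ bad.

**Lemma 3.2.** *Let $\mathcal W$ be hereditary, and let every nonempty set outside $\mathcal W$ be $k$-bad. Then every $S\in\mathrm{Sp}(\mathcal W)$ is $(k+2L)$-bad.*

*Proof.* There are finitely many sets of states. So there is a $c\in(0,1]$ such that, for each nonempty $U\notin\mathcal W$, environment has strategies $(\tau^U_p)_{p\in U}$ with
$$\sum_{p\in U}\Pr[\text{environment wins from }p\text{ using }\tau^U_p]\ \ge\ c \tag{1}$$
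against every pure strategy in $\mathcal G(U,k)$. For each member of $\mathrm{Sp}(\mathcal W)$, fix a strategy in the token game that handles it within $L$ steps.

Environment picks the initial state uniformly from $S^0=S$ and plays in phases. Phase $i$ starts with a set $S^i\in\mathrm{Sp}(\mathcal W)$ and an actual state $q\in S^i$. He simulates the token game from $S^i$ on the actions that controller plays. In the actual state $p$, he plays uniformly from $B_{q,p}$, so the actual state remains in $S_q$. The phase ends at the first exposed or settled position reached after at least one step.

- If that position is exposed, with union $U$, he switches forever to $\tau^U_p$, where $p\in U$ is the actual state.
- Otherwise, phase $i+1$ starts with $S^{i+1}=S_q$.

Fix a pure strategy for controller in $\mathcal G(S,k+2L)$, and let $E_i$ be the event that phase $i$ is reached and ends exposed. For $i\ge1$, condition on the history $H$ at the start of phase $i-1$, say at time $t_0$. For $i=0$, condition on nothing and put $t_0=0$.

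All actions of controller up to round $t_0+2L+k$ are then determined. Hence $H$ determines the simulated positions in phase $i-1$, the set $S^i$, and the simulated positions in phase $i$. In particular, it determines whether $E_i$ occurs and, if so, the union $U$ and the time $t_1\le t_0+2L$ at which phase $i$ ends.

Suppose that $E_i$ occurs. Every element of a token set has a predecessor in the preceding token set under a permitted action. So for each $p\in U$, we can fix a continuation of $H$ that is in $p$ at time $t_1$. Its conditional probability is at least $\beta=(\pi/|B|)^{2L}/n$, where $\pi$ is the least positive transition probability.

The actions in rounds $t_1,\dots,t_1+k$ are the same after all these continuations. Therefore, the behavior of controller after them forms a pure strategy in $\mathcal G(U,k)$. The winning condition does not depend on finite prefixes, so (1) shows that environment wins with conditional probability at least $\beta c$.

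The events $E_i$ are disjoint. If none occurs, then every phase is clean, and environment wins. Thus he wins with probability at least $\beta c$ overall. ∎

Next, we show that a family from which nothing more can be removed certifies value one under all delays.

**Lemma 3.3.** *Let $\mathcal W$ be hereditary with $\mathcal W\cap\mathrm{Sp}(\mathcal W)=\emptyset$. If $\{q_0\}\in\mathcal W$, then $\mathrm{val}_\delta(\mathcal G)=1$ for every $\delta$.*

*Proof.* Let $S\in\mathcal W$. If $\mathrm{Post}(S,a)\notin\mathcal W$ for all $a$, then environment handles $S$ in one step by choosing all sets $B_{q,p}$ to be $B$. This would give $S\in\mathrm{Sp}(\mathcal W)$. Hence, by induction,
$$\text{for all }S\in\mathcal W\text{ and }k\text{, there is a }w\in A^k\text{ with }\mathrm{Post}(S,w)\in\mathcal W. \tag{2}$$
Fix $k\ge1$ and let $Y=\{(q,w)\in Q\times A^k:\mathrm{Post}(\{q\},w)\in\mathcal W\}$.

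*The block game.* The block game from $(q,w)$ starts in $q$ with $w_0=w$. Block $i$ consists of the rounds $ik,\dots,(i+1)k-1$. At its start, controller sees the history so far and secretly picks $w_{i+1}\in A^k$. Then the block is played with the actions of $w_i$, which environment sees one at a time. A strategy for controller in this game respects delay $2k$.

Let $R$ be the event that, for some $i\ge1$, one of $q_1,\dots,q_{ik}$ is in $T$ and $(q_{ik},w_i)\in Y$. We claim that from every pair in $Y$, controller can make the probability of $R$ arbitrarily close to one.

The claim implies the lemma. By (2), she can start from a pair $(q_0,w)\in Y$. When $R$ occurs with index $i$, she knows this before picking $w_{i+1}$, and she restarts from $(q_{ik},w_i)\in Y$. If the $j$-th attempt has error at most $\varepsilon2^{-j}$, then she visits $T$ infinitely often with probability at least $1-\varepsilon$.

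*Optimal strategies for environment.* Let $R_N$ be the event that $R$ occurs with some index $i\le N$. The game with objective $R_N$ is finite and has perfect recall. So it has a value $r_N$, and environment has an optimal strategy $\tau_N$ [Kuh53]. The sequence $r_N$ is non-decreasing, with limit $r$ say.

A pointwise limit of a subsequence of $(\tau_N)$ keeps the probability of each $R_N$, and hence of $R$, at most $r$. Controller can guarantee each $r_N$. Thus the block game with objective $R$ has a value, and environment has an optimal strategy. Let $e(q,w)=1-r$ be the probability with which he can avoid $R$.

*A pair of maximal value.* Suppose that the claim fails. Then $c=\max_{(q,w)\in Y}e(q,w)$ is positive. Fix a pair attaining it and an optimal strategy $\tau$ from that pair.

Consider a history $h$ consisting of complete blocks, and a word $w\in A^k$ committed for the next block. Let $u(h,w)$ be the infimum, over all ways for controller to continue, of the probability that $\tau$ avoids $R$. A *successor* of $(h,w)$ is an extension $h'$ of $h$ by one block with actions $w$ that has positive probability under $\tau$. Let $S(h,w)$ be the set of last states of the successors. For every $w'\in A^k$,
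$$u(h,w)\ \le\ \sum_{h'}\Pr[h'\mid h,w]\;u(h',w'), \tag{3}$$
because controller can pick $w'$ and then continue separately after each $h'$.

If $h$ ends in $q$ and $(q,w)\in Y$, then $u(h,w)\le e(q,w)\le c$. If, in addition, $h$ visits $T$ at a positive time, then $u(h,w)=0$.

Now suppose only that $S(h,w)\in\mathcal W$. By (2), choose $w'$ with $\mathrm{Post}(S(h,w),w')\in\mathcal W$. By heredity, the last state of every successor forms a pair in $Y$ with $w'$. So (3) yields:

(∗) If $S(h,w)\in\mathcal W$, then $u(h,w)\le c$. The inequality is strict if some successor visits $T$ at a positive time.

Call $(h,w)$ *tight* if $S(h,w)\in\mathcal W$ and $u(h,w)=c$. The initial pair is tight, by heredity and the optimality of $\tau$. By (∗), no successor of a tight pair visits $T$ at a positive time. Combining (3) and (∗), we also obtain:

(∗∗) If $(h,w)$ is tight and $S(h',w')\in\mathcal W$ for all its successors $h'$, then all these pairs $(h',w')$ are tight.

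*Extracting a token strategy.* Let $\mathcal X$ consist of all nonempty unions of sets $S(h,w)$ with $(h,w)$ tight. We show that environment handles each $S\in\mathcal X$ with respect to $\mathcal X$.

Write $S=\bigcup_jS(h^j,w^j)$ with tight pairs $(h^j,w^j)$. For $q\in S$, let $H_q$ be the set of successors of these pairs that end in $q$. In the token game, environment maintains the following invariant. After controller has named a word $v$, the set $S_q$ consists of the last states of all extensions of histories in $H_q$ along $v$ that have positive probability under $\tau$. To do so, he lets $B_{q,p}$ contain all answers to the next action that $\tau$ permits after some such extension ending in $p$.

After $k$ steps, controller has named some $w'\in A^k$, and $S_q=\bigcup_{h'\in H_q}S(h',w')$. Suppose that this position is not exposed. By heredity, all the sets $S(h',w')$ are in $\mathcal W$. By (∗∗), applied to each $(h^j,w^j)$, all the pairs $(h',w')$ are tight. So every $S_q$ is in $\mathcal X$. Moreover, no successor of these pairs visits $T$ at a positive time, so the position is clean. It is therefore settled.

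Thus $\mathcal X\subseteq\mathrm{Sp}(\mathcal W)$. But the set $S(h,w)$ of the initial pair lies in both $\mathcal X$ and $\mathcal W$, a contradiction. ∎

## 4. Results for the Threshold One

The two lemmas yield a decisive delay and an algorithm. Throughout this section, strategies are standard.

**Theorem 4.1.** *Let $\mathcal G$ be a Büchi game with $n$ states, and let $\delta^*=2^{n^2+n+3}$. If $\mathrm{val}_{\delta^*}(\mathcal G)=1$, then $\mathrm{val}_\delta(\mathcal G)=1$ for every $\delta$.*

*Proof.* Let $\mathcal W_0$ contain all nonempty subsets of $Q$, and let
$$\mathcal W_{j+1}=\{S\in\mathcal W_j:\text{no subset of }S\text{ is in }\mathrm{Sp}(\mathcal W_j)\}.$$
All these families are hereditary. By Lemma 3.2 and induction, every nonempty set outside $\mathcal W_j$ is $2Lj$-bad. The sequence becomes stationary at some index $j\le2^n$, and its limit $\mathcal W$ is disjoint from $\mathrm{Sp}(\mathcal W)$.

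If $\{q_0\}\notin\mathcal W$, then the value is below one under delay $2\cdot2L\cdot2^n=\delta^*$. Otherwise, Lemma 3.3 applies. ∎

An exponential delay is necessary. This follows from Remark 2.2 and the lower bound for safety games in [FKWZ25, Section 4.1].

**Theorem 4.2.** *The following problem is ExpTime-complete: given a Büchi game $\mathcal G$, is $\mathrm{val}_\delta(\mathcal G)=1$ for every $\delta$? Hardness holds for deterministic reachability games.*

*Proof.* By the preceding proof, it suffices to test whether $\{q_0\}\in\mathcal W$. Each family $\mathrm{Sp}(\mathcal W_j)$ is obtained by at most $2^n$ rounds of greatest fixed point iteration. Each round solves at most $2^n$ token games, which are reachability games of exponential size. This gives the upper bound.

For the lower bound, we combine spot checks of configurations [Rei84] with the repetition of configurations used in [KZ16]. Take an alternating Turing machine with polynomial space bound $s$ on a given input [CKS81]. We may assume that all its computations halt and that each non-halting configuration has two successors.

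Controller writes a sequence $C_0o_0C_1o_1\cdots$, one symbol per round. Each $C_i$ is a configuration of length $s$, and $o_i\in\{\mathit{stay},0,1\}$ announces a copy of $C_i$ or one of its successors. The game performs the following checks.

- It checks the format and the initial configuration.
- At the start, and after each $o_i\ne\mathit{stay}$, environment picks a bit. If the current configuration is universal, controller must announce $\mathit{stay}$ or the most recent bit.
- Just before each $C_i$ with $i\ge0$, environment picks a tape cell. The game stores the neighborhood of that cell in $C_i$ and verifies the cell in $C_{i+1}$.

At most two cell checks are active at a time, so the game has polynomial size. A failed check or a rejecting configuration leads to a losing sink. Completing an accepting configuration without a failed check leads to the target.

If the machine accepts, controller wins surely under every delay. She follows an accepting strategy and copies each universal configuration until she sees the relevant bit.

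If it rejects, environment picks the bits according to a rejecting strategy and picks the cells uniformly. To reach the target, controller must write an incorrect triple $C_io_iC_{i+1}$. For $k\ge2s+2$, she writes this triple without knowing the cell chosen for it. So the first incorrect triple is detected with probability at least $1/s$, and $\mathrm{val}_{2k}\le1-1/s$. ∎

## 5. Thresholds Below One

We now show that no other positive threshold admits an algorithm. We use the following theorem of Condon and Lipton [CL89]; see [Rot24, Theorems 1 and 7] for this form.

**Proposition 5.1.** *Consider probabilistic automata with one initial state and with transition probabilities in $\{0,\frac12,1\}$. Given such an automaton and the promise that one of the following cases holds, it is undecidable which one does:*

- *(low) every word is accepted with probability at most $1/2$;*
- *(high) some word is accepted with probability at least $3/4$.*

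### 5.1. From Tests to Games

Let $\Lambda$ be a finite alphabet with distinguished letters $\mathsf t$ and $\mathsf z$. For a probability measure $\mu$ on $\Lambda^\omega$ and $h\in\Lambda^*$, let $\mu(h)$ be the probability that the word starts with $h$.

A *form* $\Phi(h)$ is a finite sum, with nonnegative rational coefficients, of expressions
$$\mu(hv)\qquad\text{and}\qquad\sum_{N\ge0}2^{-sN}\mu(hv\,\mathsf t^N\mathsf z),$$
where $v\in\Lambda^*$ and the integer $s\ge1$ are fixed in each expression. A *test* is an inequality $\Phi(h)\le\Psi(h)$ between forms. For $K\ge1$, we say that $\mu$ *$K$-satisfies* the test at $h$ if $\Phi(h)\le K\Psi(h)$.

**Lemma 5.2.** *Given a finite set of tests and an integer $m\ge2$, one can compute a deterministic game with sinks $\top$ and $\bot$ that has the following properties. They hold both for the safety condition "avoid $\bot$" and for the reachability condition "reach $\top$".*

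1. *If some $\mu$ $1$-satisfies all tests at all $h$ with $|h|<k$, then $\mathrm{val}^-_{2k}\ge1-1/m$.*
2. *If no $\mu$ $m^2$-satisfies all tests at all $h$, then $\limsup_\delta\mathrm{val}_\delta\le2/m$.*

*Proof.* We first use stochastic transitions and remove them at the end.

*Probes.* A *probe* is a finite probabilistic automaton that reads letters, stops with probability at least $1/2$ after each letter, and outputs a nonnegative rational score when it stops. Every form $\Phi$ has a probe whose expected score is $\Phi(h)/\mu(h)$ when it is started after $h$ on a word drawn from $\mu$.

To build it, let the probe pick a summand at random. It continues with probability $1/2$ on each matching letter of $v$, and with probability $2^{-s}$ on each $\mathsf t$ of the block $\mathsf t^N$. A mismatch gives score zero, and a complete match gives a score that compensates for the constant factors. After multiplying all forms by a common constant, we may assume that all scores are at most one.

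*The audit.* Controller plays letters from $\Lambda$. From time $1$ on, the audit is idle until environment launches a test $\Phi\le\Psi$. The probe for $\Phi$ then reads the subsequent letters with probability $\frac1{m+1}$, and the probe for $\Psi$ does so with probability $\frac m{m+1}$. Environment has no influence on a running probe.

If the probe for $\Phi$ outputs score $x$, the audit ends in an *alarm* with probability $x$. If the probe for $\Psi$ outputs score $x$, it ends in $\top$ with probability $x$. Otherwise, it becomes idle again. So if the letters are drawn from $\mu$, a test launched after $h$ ends in an alarm and in $\top$ with respective probabilities
$$\frac{\Phi(h)}{(m+1)\mu(h)}\qquad\text{and}\qquad\frac{m\Psi(h)}{(m+1)\mu(h)}. \tag{4}$$

Under the hypothesis of (1), the first number in (4) is at most $1/m$ times the second for every launch with $|h|<k$. The audit reaches $\top$ at most once. Summing over all launches therefore gives, against every environment,
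$$\Pr[\text{alarm by time }k]\le1/m. \tag{5}$$

Now assume the hypothesis of (2). The set of probability measures on $\Lambda^\omega$ is compact in the weak topology, and each map $\mu\mapsto\Phi(h)-m^2\Psi(h)$ is continuous. The open sets on which these maps are positive cover the space. Hence there are $W$ and $\eta>0$ such that every $\mu$ has a word $h$ with $|h|\le W$ and a test with $\Phi(h)-m^2\Psi(h)\ge\eta$.

Against a given $\mu$, environment plays in stages. At the start of a stage, he chooses such a word $h$ and test for the conditional distribution of the future letters. He waits, and launches the test if the next letters spell $h$. The stage ends when the letters deviate from $h$ or the probe stops. Its expected length is at most $W+3$.

By (4), a stage ends in an alarm with some conditional probability $\beta\ge\eta/(m+1)$, and in $\top$ with conditional probability at most $\beta/m$. So the audit ends in $\top$ with probability at most $1/m$. Its expected duration is bounded by a constant $C$ that does not depend on $\mu$. By Markov's inequality,
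$$\Pr[\text{no alarm by time }k]\le1/m+C/k. \tag{6}$$

*The password.* In round $0$, environment picks a password from $\{1,\dots,m\}$, which is stored in the state. In any later round, controller may attach a guess to her letter. Unless the game is already in a sink, a correct guess leads to $\top$ and a wrong one to $\bot$. An alarm leads to $\bot$ in the next round, unless she guesses correctly in that round.

For (1), controller draws $a_0\cdots a_{k-1}$ from $\mu$, plays any letter in round $k$, and states the password in round $k+1$, when she first sees it. This is a restricted strategy. It reaches $\top$ unless there is an alarm by time $k$, so (5) proves (1).

For (2), note that under delay $2k$ the distribution of $a_0,\dots,a_k$ does not depend on environment. Extend the distribution of their letters arbitrarily to a measure $\mu$. Environment picks the password uniformly and plays the audit against $\mu$. The first guess in rounds $1,\dots,k$, if there is one, is correct with probability at most $1/m$. By (6), $\Pr[q_{k+1}\ne\bot]\le2/m+C/k$. This bounds the value for both winning conditions.

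*Removing chance.* We use a jointly controlled lottery [AM95]. Let $\ell$ be a common denominator of the transition probabilities, so that each random transition is a function of a uniform element of $\mathbb Z_\ell$. Replace this element by the sum of two numbers. Environment picks one in the preceding round, and it is stored in the state. Controller attaches the other to her current action.

Round $0$ involves no chance, and environment's choice of a test is ignored whenever chance matters. In (1), controller picks her numbers uniformly and independently, which preserves (5). In (2), environment does so, which makes the sums uniform and independent of $a_0,\dots,a_k$ and preserves (6). ∎

### 5.2. From Probabilistic Automata to Tests

Fix an automaton as in Proposition 5.1, with alphabet $\Sigma$, states $J$, initial state $j_0$, and accepting states $F$. Let $\mathrm{acc}_j(w)$ be the probability of accepting $w$ from $j$. Each pair $(j,a)$ has two successors $i,i'$, possibly equal, and
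$$\mathrm{acc}_j(aw)=\tfrac12\big(\mathrm{acc}_i(w)+\mathrm{acc}_{i'}(w)\big).$$
Let $f_j=\mathrm{acc}_j(\varepsilon)$, which is $1$ for $j\in F$ and $0$ otherwise.

**Transformation 5.3.** Let $\Lambda$ consist of $\Sigma$ and the new letters $\mathsf r,\mathsf p,\mathsf d,\mathsf t,\mathsf z$, $\mathsf c_j$, and $\mathsf g_{ij}$ for $i,j\in J$. Put $K=m^2$, $\lambda=K^{-5}$, and $\gamma=1/(16|\Lambda|)$. We use the forms
$$Y(h)=\mu(h\mathsf d),\qquad X_j(h)=\mu(h\mathsf c_j),\qquad Z^s_{ij}(h)=\sum_{N\ge0}2^{-(s+1)N}\mu(h\,\mathsf g_{ij}\mathsf t^N\mathsf z)$$
for $s\in\{0,1,2\}$. The tests are the following, for all $a\in\Sigma$ and $i,j\in J$.

- (T1) $\frac\gamma2\,\mu(h)\le Y(h\mathsf r)$.
- (T2) $\gamma\lambda^3\,Y(h)\le Y(h\mathsf p)$ and $\gamma\,Y(h)\le Y(ha)$.
- (T3) $X_j(h\mathsf p)\le\gamma\lambda^{2+2f_j}X_j(h)$.
- (T4) $X_j(ha)\le2\gamma\big(Z^1_{ii'}(h)+Z^1_{i'i}(h)\big)$, where $i,i'$ are the successors of $(j,a)$.
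- (T5) $Z^0_{ij}(h)\le X_i(h)$ and $Z^2_{ij}(h)\le X_j(h)$.
- (T6) $Y(h)\le X_{j_0}(h)$.

The letter $\mathsf r$ resets the simulation, and $\mathsf p$ increases its scale. Tests (T4) and (T5) take geometric means, and (T6) compares an acceptance probability with $1/2$.

**Lemma 5.4.** *If some word is accepted with probability at least $3/4$, then no $\mu$ $K$-satisfies all tests at all $h$.*

*Proof.* Suppose that $\mu$ does. By the Cauchy–Schwarz inequality and (T5),
$$(Z^1_{ij})^2\le Z^0_{ij}Z^2_{ij}\le K^2X_iX_j.$$
So (T4) gives $X_j(ha)\le4\gamma K^2\sqrt{X_i(h)X_{i'}(h)}$.

Write $\overleftarrow w$ for the reversal of $w\in\Sigma^*$. For every $M\ge0$, induction on $|w|$ yields
$$X_j(\mathsf r\mathsf p^M\overleftarrow w)\le(4\gamma K^2)^{|w|}\big(K\gamma\lambda^{2+2\mathrm{acc}_j(w)}\big)^M,$$
where the base case follows from (T3). On the other hand, (T1) and (T2) give
$$Y(\mathsf r\mathsf p^M\overleftarrow w)\ge\frac\gamma{2K}\Big(\frac\gamma K\Big)^{|w|}\Big(\frac{\gamma\lambda^3}K\Big)^M.$$
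Fix $w$ with $\mathrm{acc}_{j_0}(w)\ge3/4$. By (T6), the numbers $(K^2\lambda^{1/2})^M=K^{-M/2}$ are then bounded below by a positive constant independent of $M$. This is impossible. ∎

**Lemma 5.5.** *There is a measure $\mu$ with the following property for every $k$. If all words shorter than $k$ are accepted with probability at most $1/2$, then $\mu$ $1$-satisfies all tests at all $h$ with $|h|<k$.*

*Proof.* For $u\in(\Sigma\cup\{\mathsf p\})^*$, let $M(u)$ be the number of occurrences of $\mathsf p$ in $u$. Let $e_j(u)$ be the sum, over these occurrences, of $\mathrm{acc}_j(\overleftarrow w)$, where $w$ is the sequence of letters from $\Sigma$ that follow the occurrence. Thus $0\le e_j(u)\le M(u)$. Define
$$y(u)=\gamma\lambda^{3M(u)},\qquad x_j(u)=\gamma\lambda^{2M(u)+2e_j(u)}.$$
For $a\in\Sigma$ and the successors $i,i'$ of $(j,a)$, we have
$$y(u\mathsf p)=\lambda^3y(u),\qquad y(ua)=y(u),$$
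$$x_j(u\mathsf p)=\lambda^{2+2f_j}x_j(u),\qquad x_j(ua)=\sqrt{x_i(u)x_{i'}(u)}.$$

Call $h$ *main* if $h=h'\mathsf ru$ for such a word $u$. After a main word, the next letter is distributed as follows, where we omit the argument $u$.

- The letter $\mathsf p$ and each $a\in\Sigma$ have probability $\gamma$.
- The letter $\mathsf d$ has probability $y$, and $\mathsf c_j$ has probability $x_j$.
- If $x_i\ge x_j$, let $N$ be the least nonnegative integer with $4^{-N}x_i\le x_j$, and give $\mathsf g_{ij}$ probability $2\cdot4^Nx_i$. If $x_i<x_j$, give it probability zero.
- The letter $\mathsf r$ has the remaining probability.

After $\mathsf g_{ij}$, the measure tries to spell $\mathsf t^N\mathsf z$. At each of these $N+1$ positions, it produces the intended letter or $\mathsf r$, each with probability $1/2$, and $\mathsf r$ ends the attempt. In all other situations, the next letter is $\mathsf r$.

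For $x_i\ge x_j$ we have $4^N\le4x_i/x_j$. So $\mathsf g_{ij}$ has probability at most
$$8x_i^2/x_j=8\gamma\lambda^{2M+4e_i-2e_j}\le8\gamma.$$
Hence $\mu$ is well defined, and $\mathsf r$ always has conditional probability at least $1/2$. As $y(\varepsilon)=\gamma$, this proves (T1).

If $h$ is not main, the left-hand sides of (T2)–(T6) vanish. So let $h$ be main. Then (T2) and (T3) hold with equality.

For $x_i\ge x_j$, we have $\mu(h\mathsf g_{ij}\mathsf t^N\mathsf z)=2^NX_i(h)$, and therefore $Z^s_{ij}(h)=2^{-sN}X_i(h)$. For $x_i<x_j$, these forms vanish. This proves (T5). It also gives $Z^1_{ij}(h)\ge\frac12\sqrt{X_i(h)X_j(h)}$ whenever $x_i\ge x_j$. Since $X_j(ha)=\gamma\sqrt{X_i(h)X_{i'}(h)}$, test (T4) follows.

Finally, if $|h|<k$, then the hypothesis gives $e_{j_0}(u)\le M(u)/2$. Hence $y(u)\le x_{j_0}(u)$, which is (T6). ∎

### 5.3. Results

**Theorem 5.6.** *Fix $0<\varepsilon<1/2$. The following statements hold for deterministic safety games and for deterministic reachability games, and they remain true with $\mathrm{val}^-$ in place of $\mathrm{val}$.*

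1. *No algorithm separates the games with $\mathrm{val}_\delta\ge1-\varepsilon$ for all $\delta$ from those with $\mathrm{val}_\delta\le\varepsilon$ for all sufficiently large $\delta$.*
2. *There is no computable map $D$ from games to delays such that $\mathrm{val}_{D(\mathcal G)}(\mathcal G)\ge1-\varepsilon$ implies $\mathrm{val}_\delta(\mathcal G)>\varepsilon$ for all $\delta$.*

*In particular, the threshold problem is undecidable for every rational $0<\theta<1$.*

*Proof.* Choose $m$ with $2/m<\varepsilon$. Given an automaton as in Proposition 5.1, apply Transformation 5.3 and then Lemma 5.2 to obtain a game $\mathcal G$.

In the low case, Lemma 5.5 gives $\mathrm{val}_\delta\ge\mathrm{val}^-_\delta\ge1-\varepsilon$ for all $\delta$. In the high case, Lemma 5.4 gives $\mathrm{val}^-_\delta\le\mathrm{val}_\delta\le\varepsilon$ for all large $\delta$. This proves (1). The statement on thresholds follows by taking $\varepsilon<\min(\theta,1-\theta)$.

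For (2), suppose that $D$ exists. Let $2k=D(\mathcal G)$, and compute the acceptance probabilities of all words shorter than $k$. If one exceeds $1/2$, the automaton is in the high case. Otherwise, Lemmas 5.5 and 5.2 show that the value under delay $2k$ is at least $1-\varepsilon$. Then the value exceeds $\varepsilon$ under all delays, so the automaton is in the low case. This contradicts Proposition 5.1. ∎

**Remark 5.7.** In these games, each single value $\mathrm{val}_{2k}$ is a computable rational number. Controller can state the password in round $k+1$, so $\mathrm{val}_{2k}$ is the value of a finite matrix game. The undecidability is caused solely by the quantification over delays.

The construction also applies to a *blind* controller, whose strategy is an arbitrary probability measure on $A^\omega$.

**Corollary 5.8.** *For $0<\varepsilon<1/2$, no algorithm separates the deterministic safety games in which a blind controller can guarantee probability at least $1-\varepsilon$ against a fully informed environment from those in which she cannot guarantee more than $\varepsilon$.*

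*Proof.* Use the games from the proof of Theorem 5.6. In the low case, she draws her letters from the measure of Lemma 5.5, draws her lottery numbers uniformly, and never guesses. Then (5) holds for every $k$. In the high case, a blind strategy is a standard strategy under every delay, so it guarantees at most $\varepsilon$. ∎

The measure of Lemma 5.5 correlates actions over unboundedly long periods. The corollary therefore makes no claim about blind controllers that are pure or that randomize independently in each round.

## 6. Conclusion

We have classified the threshold problem for safety, reachability, and Büchi games under delayed control. At the threshold one, the theory of sure winning survives for controllers that remember their own random choices: an exponential delay is decisive, and the problem is solvable in exponential time. At every rational threshold strictly between zero and one, the problem is undecidable. There, the probabilistic analogue of the conjecture of Chen et al. fails for every computable bound, already for their safety games and even in approximate form.

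Two cases at the threshold one are not covered here. The first is that of co-Büchi and general parity conditions, since Lemma 3.3 relies on environment having optimal strategies for avoiding a reachability event. The second is that of restricted strategies, for which the minimax argument in that lemma is unavailable.
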